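# The Time–Regret Trade-off in Partially Observable Contextual Bandits with Linear Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partially observable contextual bandit of Zeng, Bhatt, Koppel and Ganesh, the context follows an unknown linear Gaussian system and is seen only through noisy measurements. Each reward is one more measurement, so the best policy solves a high-dimensional partially observed control problem. We determine how much computation it takes to compete with that policy. For a stable system with $K$ arms and memory $\tau$, the results are as follows. (i) We give an algorithm, `MLDP-Bandit`, with regret $\tilde O(\sqrt T)$ against the best policy that knows the system. It runs in polynomial time for fixed $K$ and $\tau$, whatever the latent and observed dimensions. (ii) More generally, for every $\alpha\le 1/2$ it attains regret $\tilde O(T^{1-\alpha})$ in time $T^{1+O(\alpha\tau\log K)}$. (iii) Under the randomized Exponential Time Hypothesis, time $T^{\Omega(\alpha\tau\log K)}$ is necessary, even if the system is known. This holds for every fixed $\tau\ge2$ and every fixed $K$ above an absolute constant.

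## 1 Introduction

A trader who runs a strategy earns a profit and also learns something about the market. Different strategies reveal different things, so today's choice affects how well tomorrow's can be made. We study the cost of getting this right in the model of Zeng et al. [1]. A latent context $x_t\in\mathbb R^d$, an observation $y_t\in\mathbb R^k$ and a reward $r_t$ obey

$$x_{t+1}=Dx_t+\epsilon_t,\qquad y_t=Ax_t+n_t,\qquad r_t=\langle x_t,\mu_{a_t}\rangle+\omega_t. \tag{1}$$

The noises are independent centered Gaussians with covariances $Q\succ0$, $\Sigma$ and $\sigma^2$. The arm $a_t\in\{1,\dots,K\}$, where $K\ge2$, is chosen after seeing $y_1,\dots,y_t$ and $r_1,\dots,r_{t-1}$. The parameters are unknown. We say that the system has *memory* $\tau$ if no linear function of $x_t$ has correlation above $1-1/\tau$ with a linear function of $x_{t+1}$.

The regret in [1] is $\mathcal R(T)=\sum_{t\le T}(\max_a\langle x_t,\mu_a\rangle-\langle x_t,\mu_{a_t}\rangle)$. In a stable system it grows linearly for every policy (Proposition 1). The part that an algorithm can remove is the *excess regret*

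$$\mathcal E(T)=\mathbb E\,\mathcal R(T)-\inf_\pi\mathbb E\,\mathcal R^\pi(T)=\sup_\pi\mathbb E\sum_{t\le T}r_t^\pi-\mathbb E\sum_{t\le T}r_t .$$

Here $\pi$ ranges over all history-dependent policies, which may know the system and use unlimited computation. The aim of [1] was low regret at low computational cost. We ask how far these two goals are compatible.

**Main Contributions**: We show that the time needed for excess regret $\tilde O(T^{1-\alpha})$ is

$$T^{\,\Theta(1+\alpha\tau\log K)},\qquad 0<\alpha\le 1/2,$$

with absolute constants in the exponent. The upper bound is unconditional. It needs no observability or identifiability assumption and no planning oracle. The lower bound assumes the randomized Exponential Time Hypothesis (rETH) and holds for each fixed pair $(K,\tau)$ with $K\ge K_0$. Neither the latent nor the observed dimension enters the exponent.

The upper bound rests on a planner whose cost is polynomial in the number of *action* sequences in a memory window. The lower bound shows that a system with a fixed number of arms can force a good policy to carry out a space-bounded computation.

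**Most Relevant Works**: The regret bound in [1] contains the accumulated filtering error, which is linear in $T$ by Proposition 1. Gornet and Sinopoli [2] and Trella et al. [3] learn reward predictors from windows of past rewards in related Gaussian models, but do not plan for the information that an arm provides. Ortner et al. [4] obtain $\tilde O(\sqrt T)$ regret against the best policy when the arms are finite Markov chains. We know of no published polynomial-time algorithm with sublinear excess regret for (1).

On the computational side, Golowich, Moitra and Rohatgi [5] use filter stability to plan in finite observable POMDPs in quasi-polynomial time, and they prove a lower bound under ETH. Pla et al. [6] plan with a fixed lookahead depth by running value iteration on sampled windows. Both methods enumerate windows of observations or of samples. At the window length needed here, this costs $T^{\Omega(\log T)}$ even for two arms.

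**Other Related Literature**: Our estimator for a single block is a form of multilevel Monte Carlo [7]. It is modeled on the scheme of Beck et al. [8] for discounted Bellman equations; see also [9]. Reusing sample points in a backward recursion goes back to Rust [10] and to Broadie and Glasserman [11]. Combining the two ideas is what lets us handle a long undiscounted horizon.

The learning step uses the confidence sets and rare switching of [12], together with the classical one-step estimator. A warm-up of length $\sqrt T$ is also used in [13] to make optimism tractable. General restless bandits are PSPACE-hard [14], and encoding computation in translation-invariant constraints is a familiar idea from tiling problems [15]. Other bandit models with hidden contexts have independent contexts [16], finitely many latent states [17, 18], or a state driven by the actions [19, 20].

## 2 MLDP-Bandit Framework

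We first describe the planner, which we call multilevel dynamic programming (MLDP). We then add learning.

### 2.1 Known Transition Model

Let $o_0=y_1$, and let $o_t=(r_t,y_{t+1})$ be the feedback that follows $a_t$. Put $H=\lceil\tau\ln T\rceil$ and

$$w_t=(o_{t-H},\dots,o_{t-1}),\qquad s_t=(a_{t-H},\dots,a_{t-1};\,w_t).$$

For a state $s$ and an arm $a$, we write $w$ for the observations in $s$, and $\mathbf a$ for the $H$ arms in $s$ followed by $a$. Fix a reference state $s_\circ$ with $w=0$.

Under a fixed arm sequence, $\mathrm{Cov}(o_{t+j},o_t)$ depends only on $(a_{t+j},a_t,j)$. Let $\theta^*\in\mathbb R^p$ list the entries of these matrices for $0\le j\le H$, keeping only the upper triangle when $j=0$. Then $p\le K^2(H+1)(k+1)^2$.

Each $\theta\in\mathbb R^p$ defines a symmetric matrix $\Gamma_\theta(\mathbf a)$, linear in $\theta$, which at $\theta^*$ is the covariance of $(w_t,o_t)$. In terms of its blocks, put $\beta_\theta=\Gamma_{21}\Gamma_{11}^{-1}$ and $S_\theta=\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}$. The *window model* draws

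$$o=\beta_\theta(\mathbf a)w+S_\theta(\mathbf a)^{1/2}z,\qquad z\sim\mathcal N(0,I), \tag{2}$$

and shifts $(a,o)$ into the state.

**Blocks.** Suppose we want the optimal value of playing $a$ in state $s$, for a given reward function. Cut the remaining rounds into $J$ blocks of length $\ell=18H$, padding with zero rewards. A block is described by its arms and noises, $u=(a_1,z_1,\dots,a_\ell,z_\ell)$. The first arm of the first block is always overwritten by $a$.

Let $R_1(u_1)$ be the reward of block 1 when the model starts from $s$. For $j\ge2$, let $R_j(u_{j-1},u_j)$ be the reward of block $j$ when the model is restarted from $s_\circ$ at the beginning of block $j-1$. Define

$$\mathsf Mf=\max_{a_1}\mathbb E_{z_1}\cdots\max_{a_\ell}\mathbb E_{z_\ell}f(u).$$

The optimal expected value of $\sum_jR_j$ is the constant $X_1$ given by

$$X_{J+1}=0,\qquad X_j(u)=\mathsf M\big[R_j(u,\cdot)+X_{j+1}(\cdot)\big]. \tag{3}$$

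**One block.** We estimate $\mathsf Mf$ by recursion on the block length. Let $\hat{\mathsf M}_{-1}f=0$. For $n\ge0$, let $\hat{\mathsf M}_nf=f$ if the length is zero, and otherwise let

$$\hat{\mathsf M}_nf=\max_a\sum_{i=0}^n\frac1{16^{n-i}}\sum_{m=1}^{16^{n-i}}\Big(\hat{\mathsf M}_if(a,z_{im},\cdot)-\hat{\mathsf M}_{i-1}f(a,z_{im},\cdot)\Big). \tag{4}$$

All the samples $z_{im}$, including those in recursive calls, are independent.

**All blocks.** The points at which (4) evaluates $f$ do not depend on $f$. We therefore draw one set of samples per block and use it for *every* $u$. Let $\tilde X_j$ solve (3) with $\mathsf M$ replaced by the copy of $\hat{\mathsf M}_n$ that belongs to block $j$, where $n=\lceil\log_2(3\cdot7^\ell K^{2\ell}T^3)\rceil$.

The function $\tilde X_{j+1}$ is needed only at the evaluation points of block $j$, so it can be stored as a table. The costs of the blocks then add instead of multiplying. MLDP returns $\tilde X_1$.

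### 2.2 Unknown Transition Model

Sample covariances are biased when the arms depend on past rewards, and the likelihood is not concave. We avoid both problems by linearizing around a rough estimate.

In the *warm-up*, for each ordered pair of arms $(a,a')$, we play the pattern $(a',a,\dots,a)$ of length $H+1$ a total of $\lceil\sqrt T\rceil$ times. Averaging $o_{t+j}o_t^\top$ over the first rounds $t$ of these repetitions gives an estimate $\theta_0$. For $j=0$ we use the patterns with $a=a'$. Let $t_0$ be the length of the warm-up.

Put $F_\theta(s,a)=(\beta_\theta(\mathbf a)w,\ \mathrm{vec}\,S_\theta(\mathbf a))$, and let $\phi(s,a)$ be its Jacobian in $\theta$ at $\theta_0$. For $t>t_0$, let $\phi_t=\phi(s_t,a_t)$ and $e_t=o_t-\beta_{\theta_0}(\mathbf a_t)w_t$, and define

$$Y_t=\big(e_t,\ \mathrm{vec}(e_te_t^\top-S_{\theta_0}(\mathbf a_t))\big),$$

$$\Lambda_t=\sqrt T\,I+\sum_{t_0<i<t}\phi_i^\top\phi_i,\qquad \hat\theta_t=\theta_0+\Lambda_t^{-1}\sum_{t_0<i<t}\phi_i^\top Y_i. \tag{5}$$

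Let $N=K(k+1)\tau B\ln T$, where $B$ is the scale in **A2** below. The *optimistic model* of a triple $(\theta_0,\hat\theta,\Lambda)$ has the dynamics (2) with $\theta=\hat\theta$. Its reward is the first coordinate of $\beta_{\hat\theta}(\mathbf a)w$ plus the bonus

$$b(s,a)=N^{c_2}\|\phi(s,a)\Lambda^{-1/2}\|_F .$$

The absolute constants $c_2$ and $c_0$ are fixed in Appendix B.

> **Algorithm 1: `MLDP-Bandit`**
>
> 1. If $T<\max(4,N^{c_0})$, play arm 1 throughout. Otherwise run the warm-up and compute $\theta_0$.
> 2. For $t=t_0+1,\dots,T$:
>    - If $t=t_0+1$ or $\det\Lambda_t>2\det\Lambda$, begin a new epoch with $(\hat\theta,\Lambda)=(\hat\theta_t,\Lambda_t)$.
>    - For each arm $a$, run MLDP with fresh samples from $(s_t,a)$ in the optimistic model, over rounds $t,\dots,T$.
>    - Play the arm with the largest estimate, observe $o_t$, and update (5).
>
> If a matrix to be inverted or factored is not positive definite, play arm 1 from then on.

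For a target exponent $\alpha\le1/2$, we split the horizon into $\lceil T^{1-2\alpha}\rceil$ segments of nearly equal length and run Algorithm 1 afresh on each.

## 3 Regret Analysis

We make two assumptions.

- **A1** The context is stationary, with mean zero and covariance $\Pi$. Moreover $D\Pi D^\top\preceq\rho^2\Pi$, where $\rho=1-1/\tau$ for an integer $\tau\ge2$.
- **A2** For some $B\ge1$, we have $\mathrm{Cov}(y_t)\preceq B^2I$, $\ \mu_a^\top\Pi\mu_a+\sigma^2\le B^2$ for all $a$, $\ \Sigma\succeq B^{-2}I$ and $\sigma\ge1/B$.

Since $\Pi=D\Pi D^\top+Q$ and $Q\succ0$, every stable system in its stationary regime satisfies **A1** for some $\tau$. **A2** only fixes the scale of the signals and noises. The first result explains our choice of benchmark and the range of $\alpha$.

**Proposition 1.** *(a) Under A1–A2, every estimator has $\sum_{t\le T}\mathbb E\|x_t-\hat x_t\|=\Omega(T)$. Unless all the $\mu_a$ coincide, every policy has $\mathbb E\mathcal R(T)=\Omega(T)$.*

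*(b) For every $T$, every learning algorithm has $\mathcal E(T)=\Omega(\sqrt T)$ on some system with $d=k=1$ and $K=\tau=B=2$.*

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under A1–A2, for all $T\ge3$ and $\alpha\in(0,1/2]$. Given only $K,k,\tau,B,T$ and $\alpha$, `MLDP-Bandit` satisfies*

$$\mathcal E(T)\le(Kk\tau B\ln T)^C\,T^{1-\alpha}$$

*and uses $O(k^C\,T^{C\alpha\tau\ln K})$ operations per round.*

An operation is an arithmetic step, a comparison, a square root or a Gaussian draw. Finite precision changes only $C$ (Appendix B.5). Taking $\alpha=1/2$ gives the optimal order of regret in $T$, up to logarithms.

For the converse we assume rETH. By the sparsification lemma [21], it can be stated as follows: for some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ clauses in time $O(2^{\varepsilon_0n})$.

**Theorem 2.** *Assume rETH. There are constants $c>0$ and $K_0$ with the following property. Fix any integers $K\ge K_0$ and $\tau\ge2$, and any $\alpha\in(0,1/2]$. Consider the systems with $K$ arms, $k\le K$ and rational parameters that satisfy A1–A2 with this $\tau$ and $B=2$. No randomized algorithm, even one given the system's $L$-bit description, achieves on all of them*

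$$\mathcal E(T)\le\mathrm{poly}(L,\ln T)\,T^{1-\alpha}\quad\text{in total time}\quad\mathrm{poly}(L,\ln T)\,T^{c\alpha\tau\ln K}.$$

*The algorithm and the polynomials may depend on $K$, $\tau$ and $\alpha$.*

Playing $T$ rounds takes time at least $T$, so the two theorems give the exponent $\Theta(1+\alpha\tau\ln K)$. In particular, consider any method whose cost per round is polynomial in $L$ and $\ln T$, as in the pipeline of [1]. Under rETH, it cannot guarantee excess regret better than $T^{1-O(1/(\tau\ln K))}$.

The constants in these results are large, and the algorithm is not intended for practical use. The lower bound leaves out $K<K_0$. Systems with a unit eigenvalue, such as those simulated in [1], fall outside **A1**.

---

# Supplementary Materials

## A Preliminaries

We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le N^cy$ for an absolute constant $c$. After a change of basis we may assume $\Pi=I$. Then $\|D\|\le\rho$, $\ Q\succeq(1-\rho^2)I$ and $\|A\|,\|\mu_a\|\le B$.

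Under any policy, $\|o_t\|\le\max_a|\langle x_t,\mu_a\rangle|+|\omega_t|+\|y_{t+1}\|$. Hence $\mathbb E\|o_t\|^2\lesssim1$.

**Lemma A.1** ([12], Theorem 1). *Let $v_t$ be predictable vectors, and let $\eta_t$ be martingale differences with $|\eta_t|\le R$. Put $M_t=\lambda I+\sum_{i\le t}v_iv_i^\top$. With probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{i\le t}v_i\eta_i\Big\|^2_{M_t^{-1}}\le R^2\ln\frac{\det(M_t/\lambda)}{\delta^2}.$$

**Lemma A.2** (Hanson–Wright [22]). *Let $X\sim\mathcal N(0,\Gamma)$ and let $M$ be a matrix. With probability at least $1-\delta$, $|X^\top MX-\mathbb EX^\top MX|=O(\|\Gamma\|\,\|M\|_F\ln(2/\delta))$.*

Let $\mathcal G_t$ contain everything the policy knows just after choosing $a_t$. The probabilities with which a policy chooses its arms cancel from Bayes' formula. So, given $\mathcal G_t$,

$$o_t\sim\mathcal N(m_t,S_t),\qquad m_t=\sum_{i<t}\beta_{t,i}\,o_i,$$

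where $\beta_{t,i}$ and $S_t$ are computed as if the realized arms had been fixed in advance. Let $\boldsymbol\beta=(\beta_{t,i})$, a strictly lower triangular block matrix, and let $\Psi=(I-\boldsymbol\beta)^{-1}$.

**Lemma A.3.** *The following hold for every arm sequence, of any length.*

*(a) $\|\beta_{t,i}\|\lesssim\rho^{t-i}$ and $\|\Psi_{t,i}\|\lesssim\rho^{t-i}$.*

*(b) The matrix $S_t$, and the covariance of any stretch of the $o_t$, are $\succeq B^{-2}I$ and have norm $\lesssim1$.*

*(c) For $t>H$, $\ \|\beta_{\theta^*}(\mathbf a_t)-(\beta_{t,t-H},\dots,\beta_{t,t-1})\|+\|S_{\theta^*}(\mathbf a_t)-S_t\|\lesssim1/T$.*

*Proof.* For (b), the independent noises $(\omega_t,n_{t+1})$ give the lower bound. The estimate $\|\mathrm{Cov}(o_t,o_i)\|\lesssim\rho^{|t-i|}$ gives the upper bound.

For (a), run the Kalman predictor with the measurements $(y_t,r_t)$. Its error covariances satisfy $Q\preceq P_t\preceq I$, and its gains are $\lesssim1$. Let $\Phi_t$ be its closed-loop matrices. The Joseph form of the Riccati recursion gives

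$$\Phi_tP_t\Phi_t^\top\preceq P_{t+1}-Q\preceq\rho^2P_{t+1}.$$

Hence $\|\Phi_{t-1}\cdots\Phi_i\|\le\sqrt\tau\rho^{t-i}$. The mean $m_t$ is a linear function, of norm $\lesssim1$, of the predictor and $y_t$. This bounds $\beta_{t,i}$.

For $i<t$, orthogonality of the innovations gives $\Psi_{t,i}=\mathrm{Cov}(o_t,o_i-m_i)S_i^{-1}$. The vector $o_t$ is a linear function, of norm $\lesssim1$, of $D^{t-i-1}x_{i+1}$, plus noise independent of $o_0,\dots,o_i$. This bounds $\Psi_{t,i}$.

For (c), put $\Delta=\sum_{i<t-H}\beta_{t,i}o_i$. By (a), $\mathbb E\|\Delta\|^2\lesssim\rho^{2H}\le T^{-2}$. The first difference in (c) equals $\mathrm{Cov}(\Delta,w_t)\mathrm{Cov}(w_t)^{-1}$. The second equals $\mathrm{Cov}(\Delta\mid w_t)$. ∎

**Proof of Proposition 1.** (a) For $t\ge2$, reveal $x_{t-1}$ as well as the history. Then $x_t$ is Gaussian with mean $\bar x_t=\mathbb E[x_t\mid x_{t-1},y_t]$ and covariance $(Q^{-1}+A^\top\Sigma^{-1}A)^{-1}\succ0$. This gives the first claim.

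The expected regret in round $t$ is at least $\mathbb E\max_a\langle x_t,\mu_a\rangle-\mathbb E\max_a\langle\bar x_t,\mu_a\rangle$. This quantity does not depend on $t$. It is positive because Jensen's inequality is strict for a non-affine convex function and a law with full support.

(b) Take $D=0$, $\ A=Q=\Sigma=\sigma=1$ and $\mu_1=-\mu_2=\pm\varepsilon$, with $\varepsilon=1/(2\sqrt T)$. The two laws of the history have KL divergence at most $T\varepsilon^2=1/4$. By Pinsker's inequality, for each $y_t\neq0$ the two probabilities of playing the wrong arm sum to at least $1/2$. Each mistake costs $\varepsilon|y_t|$. ∎

## B Proof of Theorem 1

We first analyze one run of Algorithm 1 with horizon $T$. The constants are chosen in the order $c_1,c_2,c_0$. If $T<\max(4,N^{c_0})$, the regret is $\lesssim T\lesssim1$. So we assume $T\ge N^{c_0}$.

Suppose $\|\theta-\theta^*\|\lesssim T^{-1/4}$. Then $\Gamma_\theta(\mathbf a)\succeq B^{-2}I/2$, so $\beta_\theta$, $S_\theta$ and their first two derivatives are $\lesssim1$, uniformly in $\mathbf a$. If both $\theta_0$ and $\theta$ are this close to $\theta^*$, Taylor's theorem gives

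$$F_\theta(s,a)-F_{\theta^*}(s,a)=\phi(s,a)(\theta-\theta^*)+\tilde O\big(T^{-1/2}(1+\|w\|)\big). \tag{6}$$

### B.1 Estimation Error

Call a triple $(\theta_0,\hat\theta,\Lambda)$ *valid* if

$$\Lambda\succeq\sqrt TI,\qquad\|\theta_0-\theta^*\|\le N^{c_1}T^{-1/4},\qquad\|\hat\theta-\theta^*\|_\Lambda\le N^{c_1}.$$

**Proposition 2.** *There is an absolute constant $c_1$ such that the following holds, however the arms are chosen after the warm-up. On an event $G$ of probability at least $1-T^{-3}$, all the triples $(\theta_0,\hat\theta_t,\Lambda_t)$ are valid and $\max_{t\le T}\|o_t\|\lesssim1$.*

*Proof.* The arms of the warm-up are fixed in advance. So each entry of $\theta_0$ is an unbiased Gaussian quadratic form with $\|M\|_F\le T^{-1/4}$. By Lemmas A.2 and A.3(b), $\|\theta_0-\theta^*\|\lesssim T^{-1/4}$ with probability at least $1-T^{-4}$.

For $t\ge t_0$, let $G_t$ be the event that this bound holds and that $\|S_i^{-1/2}(o_i-m_i)\|\le N$ for all $i\le t$. Each of the latter inequalities fails with conditional probability at most $T^{-5}$. On $G_t$, the bound on $\Psi$ gives $\|o_i\|\lesssim1$ for all $i\le t$.

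On $G_{t-1}$, put $\bar e_t=m_t-\beta_{\theta_0}(\mathbf a_t)w_t$. Lemma A.3 gives $\|\bar e_t\|\lesssim T^{-1/4}$. Together with (6), it also gives

$$\mathbb E[Y_t\mid\mathcal G_t]=\big(\bar e_t,\ \mathrm{vec}(S_t-S_{\theta_0}(\mathbf a_t)+\bar e_t\bar e_t^\top)\big)=\phi_t(\theta^*-\theta_0)+\tilde O(T^{-1/2}).$$

By Cauchy–Schwarz, the same holds for $\mathbb E[Y_t1_{G_t}\mid\mathcal G_t]$.

The martingale differences $\eta_t=Y_t1_{G_t}-\mathbb E[Y_t1_{G_t}\mid\mathcal G_t]$ are $\lesssim1$. On $G_T$ we have $Y_t=\phi_t(\theta^*-\theta_0)+\eta_t+\zeta_t$ with $\|\zeta_t\|\lesssim T^{-1/2}$. Therefore

$$\|\hat\theta_t-\theta^*\|_{\Lambda_t}\le T^{1/4}\|\theta^*-\theta_0\|+\Big\|\sum_{t_0<i<t}\phi_i^\top\eta_i\Big\|_{\Lambda_t^{-1}}+\Big(\sum_i\|\zeta_i\|^2\Big)^{1/2}.$$

The first and last terms are $\lesssim1$. For the middle term, apply Lemma A.1 to each row of $\phi_i$ separately. The matrix $\Lambda_t$ dominates the regularized Gram matrix of each row, and $\|\phi_i\|\lesssim1$ on $G_T$. So the middle term is $\lesssim1$ for all $t$, outside a further event of probability $T^{-4}$. ∎

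### B.2 Stability of the Optimistic Model

Fix a valid triple. The function $\|\phi(s,a)\Lambda^{-1/2}\|_F$ is $\lesssim T^{-1/4}(1+\|w\|)$, and its Lipschitz constant in $w$ is $\lesssim T^{-1/4}$. For $c_0$ large, the bonus is therefore 1-Lipschitz in $w$ and at most $1+\|w\|$. In particular, the constants below do not depend on $c_2$.

**Proposition 3.** *Run two copies of the optimistic model from $s$ and $s'$, with the same arms and the same noises $z_1,\dots,z_T$. Let $\bar z=\max_j\|z_j\|$ and $\kappa=1/(8\tau)$. After $j$ steps,*

$$\|w_j\|\lesssim\|w\|+\bar z,\qquad\|w_j-w'_j\|\lesssim e^{-\kappa(j-2H)_+}\Delta.$$

*Here $\Delta=\|w-w'\|$ if $s$ and $s'$ contain the same arms, and $\Delta=\|w\|+\|w'\|+\bar z$ otherwise.*

*Proof.* Consider the $H$ arms of $s$ followed by the simulated arms. Restrict the matrices $\boldsymbol\beta$ and $\Psi$ of this sequence to the simulated rounds. They are lower triangular, so we still have $\Psi=(I-\boldsymbol\beta)^{-1}$. Let $\hat{\boldsymbol\beta}$ be the corresponding banded matrix built from $\beta_{\hat\theta}$.

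The norm $\|M\|_\kappa=\max_j\sum_{i\le j}e^{\kappa(j-i)}\|M_{j,i}\|$ is submultiplicative. We have $\|\hat\theta-\theta^*\|\lesssim T^{-1/4}$ and $e^{\kappa H}\le2T^{1/8}$. So Lemma A.3 gives

$$\|\Psi\|_\kappa\lesssim1,\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\kappa\lesssim T^{-1/4}e^{\kappa H}+\sum_{j>H}(\rho e^\kappa)^j\lesssim T^{-1/8}.$$

For $c_0$ large, a Neumann series now gives $\|(I-\hat{\boldsymbol\beta})^{-1}\|_\kappa\lesssim1$.

Let $\mathbf o$ and $\mathbf o'$ be the two simulated sequences. Every block of $(I-\hat{\boldsymbol\beta})\mathbf o$ is $\lesssim\|w\|+\bar z$, which proves the first bound. After $H$ steps, the two copies use the same coefficients and the same noise terms. So $(I-\hat{\boldsymbol\beta})(\mathbf o-\mathbf o')$ vanishes beyond its first $H$ blocks, and those blocks are $\lesssim\Delta$. This proves the second bound. ∎

Let $V_t(s)$ and $U_t(s,a)$ be the optimal value and action value of the optimistic model over rounds $t,\dots,T$, with $V_{T+1}=0$. Put $v_t=V_t(s_\circ)$.

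A policy started at one state can be written as a function of the past noises, and then used from any other state. Summing the bounds of Proposition 3 along this coupling gives

$$V_t\text{ is }\tilde O(1)\text{-Lipschitz in }w,\qquad|V_t(s)-v_t|\lesssim1+\|w\|,\qquad|v_t|\lesssim T. \tag{7}$$

### B.3 Planning Error

For a function of one or two blocks, let $\|f\|^2$ be the sum of $\mathbb E_zf^2$ over all arm sequences. A constant $c$, viewed as a function of one block, has norm $K^{\ell/2}|c|$. Bounding each maximum by a Euclidean norm shows that

$$|f-f'|\le|\xi|+c\ \text{ everywhere}\quad\Longrightarrow\quad|\mathsf Mf-\mathsf Mf'|\le\|\xi\|+c. \tag{8}$$

**Lemma B.1.** *For every block length $\ell$ and every $n\ge-1$, the estimator $\hat{\mathsf M}_nf$ has root mean square error at most $7^\ell2^{-n}\|f\|$. It evaluates $f$ at most $(3K)^\ell32^n$ times.*

*Proof.* The case $n=-1$ follows from (8), and the case $\ell=0$ is trivial. We use induction on $\ell$.

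Put $f_a^2=\mathbb E_z\|f(a,z,\cdot)\|^2$, so that $\sum_af_a^2=\|f\|^2$. For fixed $a$, the expectation of the sum in (4) telescopes. Its bias as an estimate of $\mathbb E_z\mathsf Mf(a,z,\cdot)$ is therefore at most $7^{\ell-1}2^{-n}f_a$.

A difference at level $i$ has $L^2$ norm at most $3\cdot7^{\ell-1}2^{-i}f_a$. So the standard deviation of the sum is at most

$$\sum_{i=0}^n4^{-(n-i)}\cdot3\cdot7^{\ell-1}2^{-i}f_a\le6\cdot7^{\ell-1}2^{-n}f_a.$$

The error of the maximum is at most the Euclidean norm of the $K$ errors. This proves the first claim.

The number of evaluations is at most $K\sum_i16^{n-i}(3K)^{\ell-1}(32^i+32^{i-1})\le(3K)^\ell32^n$. ∎

**Proposition 4.** *For a valid triple, MLDP estimates $U_t(s,a)$ with expected absolute error $\lesssim(1+\|w\|)/T$. It uses $k^{O(1)}T^{O(\tau\ln K)}$ operations.*

*Proof.* We have $e^{-\kappa(\ell-2H)}\le T^{-2}$. By Proposition 3, restarting one block earlier changes each reward by $\lesssim T^{-2}(\|w\|+\bar z)$, for every arm sequence. Hence

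$$|X_1-U_t(s,a)|\lesssim(1+\|w\|)/T.$$

The same proposition gives $M:=\max_j\|R_j\|\lesssim K^\ell(1+\|w\|)$, where $R_1$ is viewed as a function of two blocks.

Next we show that errors add across blocks. Let $X'_1,\dots,X'_J$ be any functions, let $X'_{J+1}=0$, and define the residuals

$$\xi_j(u)=X'_j(u)-\mathsf M[R_j(u,\cdot)+X'_{j+1}].$$

Backward induction with (8) gives

$$|X'_j(u)-X_j(u)|\le|\xi_j(u)|+\sum_{i>j}\|\xi_i\|. \tag{9}$$

For $X'=0$ we have $\|\xi_j\|\le M$. So (9) gives $\|X_j\|\le K^{\ell/2}JM$.

Now take $X'=\tilde X$, and let $\varepsilon=K^{-\ell}/T$. We claim that $(\mathbb E\|\xi_j\|^2)^{1/2}\le\varepsilon M/J$ for all $j$. Suppose this holds for the later blocks. Then (9) gives $(\mathbb E\|\tilde X_{j+1}\|^2)^{1/2}\le2K^{\ell/2}JM$.

The samples of block $j$ are independent of $\tilde X_{j+1}$. Apply Lemma B.1 for each $u$, conditionally on $\tilde X_{j+1}$, and then integrate over $u$. This gives

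$$(\mathbb E\|\xi_j\|^2)^{1/2}\le7^\ell2^{-n}(M+2K^\ell JM)\le\varepsilon M/J,$$

by the choice of $n$ and $J\le T$. The claim follows.

Since $\xi_1$ is constant, $|\xi_1|\le\|\xi_1\|$. So (9) gives $\mathbb E|\tilde X_1-X_1|\le\varepsilon M\lesssim(1+\|w\|)/T$.

Each block has at most $Z=(3K)^\ell32^n=T^{O(\tau\ln K)}$ evaluation points. Filling in all the tables takes at most $JZ^2$ simulations of $2\ell$ steps each. ∎

### B.4 Instantaneous Regret Bound

**Proposition 5.** *There is an absolute constant $c_2$ such that the following holds. Consider any policy in the true system, any round $t>H$ (possibly beyond $T$), any $i\le T$, and any valid triple that is $\mathcal G_t$-measurable. Then*

$$-2b(s_t,a_t)-\varepsilon_t\le\mathbb E[r_t+V_{i+1}(s_{t+1})\mid\mathcal G_t]-U_i(s_t,a_t)\le\varepsilon_t,$$

*where $\varepsilon_t\ge0$ does not depend on the triple and $\mathbb E\varepsilon_t\lesssim T^{-1/2}$.*

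*Proof.* By (7), $r_t+V_{i+1}(s_{t+1})$ is an $\tilde O(1)$-Lipschitz function of $o_t$. Its mean under $\mathcal N(\beta_{\hat\theta}(\mathbf a_t)w_t,S_{\hat\theta}(\mathbf a_t))$ is $U_i(s_t,a_t)-b(s_t,a_t)$. Its true conditional mean is taken under $\mathcal N(m_t,S_t)$.

Couple the two Gaussians through their symmetric square roots, and use $\|S_t^{1/2}-S^{1/2}\|_F\le B\|S_t-S\|_F$. By Lemma A.3, (6) and validity, the two means differ by at most

$$N^c\|\phi(s_t,a_t)\Lambda^{-1/2}\|_F+N^c\Big(T^{-1/2}(1+\|w_t\|)+\sum_{j<t-H}\rho^{t-j}\|o_j\|\Big).$$

Here $c$ does not depend on $c_2$. Take $c_2=c$, and let $\varepsilon_t$ be the second term. ∎

### B.5 Total Regret Bound

**The comparator.** Fix any policy $\pi$ and any shift $h\ge0$. Let $\mathcal J(t_1,t_2)=\sum_{t_1\le t<t_2}\mathbb E\,r^\pi_{h+t}$.

For a deterministic valid triple, apply the upper bound of Proposition 5 in round $h+t$, with $i=t$. Use $U_t\le V_t$, telescope, and apply (7). For all $H<t_1\le t_2\le T+1$, this gives

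$$\mathcal J(t_1,t_2)\le v_{t_1}-v_{t_2}+\tilde O\big(1+(t_2-t_1)T^{-1/2}\big). \tag{10}$$

This is a deterministic inequality that holds for all valid triples and all intervals. We may therefore apply it to the learner's random triples and epochs.

**The bonuses.** On $G$ we have $\|\phi_t\|\lesssim1$. So $\ln\det(\Lambda_{T+1}/\sqrt T)\lesssim1$, and there are $\lesssim1$ epochs. Within an epoch, $\Lambda_t\preceq2\Lambda$. Also $\|\phi_t\Lambda_t^{-1/2}\|_F\le1$. Hence

$$\|\phi_t\Lambda^{-1/2}\|_F^2\le4\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t}.$$

By Cauchy–Schwarz, $\sum_tb(s_t,a_t)\lesssim\sqrt T$ on $G$. Valid triples have $b\le1+\|w\|$, so their bonuses outside $G$ contribute $\lesssim1$ in expectation.

**The learner.** For $t>t_0$, let $\Delta_t=r_t+V_{t+1}(s_{t+1})-V_t(s_t)$, computed with the triple in force in round $t$. Put $\Delta_t=0$ if that triple is not valid.

By Proposition 4, the chosen arm has $U_t(s_t,a_t)\ge V_t(s_t)$ up to an expected error $\lesssim1/T$. The lower bound of Proposition 5 and the bound on the bonuses then give

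$$\mathbb E\sum_{t>t_0}\Delta_t\ge-\tilde O(\sqrt T).$$

On $G$, telescope within each epoch and apply (7) and (10). This gives

$$\sum_{t>t_0}\Delta_t\le\sum_{t>t_0}r_t-\mathcal J(t_0+1,T+1)+\tilde O(\sqrt T).$$

Both sides have $L^2$ norm $\lesssim T^2$. So the complement of $G$ contributes $\lesssim T^2\,T^{-3/2}$ to their expectations. The warm-up costs $\lesssim t_0\lesssim\sqrt T$. We conclude that

$$\sum_{t\le T}\mathbb E\,r^\pi_{h+t}-\sum_{t\le T}\mathbb E\,r_t\lesssim\sqrt T. \tag{11}$$

**Segments.** Now let $T$ be the full horizon, split into $\lceil T^{1-2\alpha}\rceil$ segments of lengths $T_i$. By stationarity, each restart is a fresh run. The shift $h$ in (11) lets the comparator keep all its earlier information. Hence

$$\mathcal E(T)\lesssim\sum_i\sqrt{T_i}\le\sqrt2\,T^{1-\alpha}.$$

The planner is called only when $T_i\ge4$, and then $T_i\le\lceil T^{2\alpha}\rceil\le T^{4\alpha}$. Proposition 4 gives the stated cost per round. ∎

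**Precision.** On $G$, every matrix that is inverted or factored has its eigenvalues between $T_i^{-O(1)}$ and $T_i^{O(1)}$. Each table is a $Z$-Lipschitz function, in the maximum norm, of the next table and of the simulated rewards. So $O(T_i\log Z)$ bits of precision make the rounding error in $\tilde X_1$ at most $1/T_i$. The determinant test may be off by a constant factor. The bit cost thus has the same form, with a larger $C$.

## C Proof of Theorem 2

Apart from the model (1), notation in this section is local. The parameters $K,\tau,\alpha$ are fixed, and $n\to\infty$ is the number of clauses of a 3-CNF formula. The polynomials $\mathrm{poly}(n)$ may depend on the fixed parameters.

We build a bandit whose arms name the transitions of a small machine. Illegal transitions lose reward, and completed verifications of the formula gain a little.

### C.1 A Verifier with a Short Queue

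A *queue machine* has finitely many states and a queue of fixed length $W$. Its finite queue alphabet contains a special symbol $\#$. A *transition* $v\in\mathcal V$ specifies an old state, a popped symbol, two input bits $b_1(v),b_2(v)\in\{\pm1\}$, a new state and a pushed symbol. The transitions that push $\#$ form the set $\mathcal S$ of *starts*.

Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,1/2)$ variables, and let $\xi_t=0$ for $t\le0$. The inputs of the machine are the signs of

$$\lambda_{t,1}=\xi_t,\qquad\lambda_{t,2}=\sum_{j=0}^{W-1}\varphi_j\,\xi_{t-j}.$$

Given a sequence $v_1,\dots,v_T$, round $t$ is a *fault* if one of the following holds. Conditions that refer to rounds before round 1 are ignored.

- **F1** The old state of $v_t$ is not the new state of $v_{t-1}$.
- **F2** The symbol popped by $v_t$ is not the one pushed by $v_{t-W}$.
- **F3** Both $v_t$ and some $v_i$ with $t-W<i<t$ are starts.
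- **F4** $b_i(v_t)\lambda_{t,i}<0$ for $i=1$ or $i=2$.

For a given period $P$, a start in round $t$ is *clean* if $W<t\le T-P$ and no round in $[t,t+P]$ is a fault.

**Lemma C.1.** *For each integer $g\ge1$ there is a queue machine with $|\mathcal V|\le2^{O(g)}$, where the implied constant is absolute, that has the following property. Given a formula with $n=g(W-1)$ clauses and $n$ large, one can compute in polynomial time a period $P$ with $W\le P\le\mathrm{poly}(n)$, and rationals $\varphi_j\in[0,1]$ with $\varphi_0^2\ge1/2$. Outside an event of probability at most $Te^{-n^2}$, which depends only on $(\xi_t)$:*

*(a) if some sequence has a clean start, then the formula is satisfiable;*

*(b) if the formula is satisfiable, then a fixed rule that chooses $v_t$ from $\xi_1,\dots,\xi_t$ makes no faults and starts in rounds $1,P+1,2P+1,\dots$*

*Proof.* The queue holds only $O(n)$ bits, while the formula may need order $n\log n$. We therefore store the formula in the correlations of the input.

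Split the clauses into $W-1$ groups of $g$, and encode group $j$ as an integer $m_j\ge0$. Choose $b=O(g\log n)$, depending only on $g$ and $W$, so that $m_j2^{-b}\le1/(4W)$ for all $j$. Put $\varphi_j=\sin(\pi m_j2^{-b})$ for $j\ge1$, and choose $\varphi_0$ so that $\sum_j\varphi_j^2=1$. Sheppard's formula gives, for $t\ge W$,

$$\Pr(\lambda_{t,1}\lambda_{t+j,2}>0)=\tfrac12+\tfrac1\pi\arcsin\varphi_j=\tfrac12+m_j2^{-b}. \tag{12}$$

Round the $\varphi_j$ to rationals so that these probabilities move by less than $2^{-b-2}$.

A start leaves the accepting state, pops any symbol, pushes $\#$ and enters an erasing state. In that state the machine pushes blanks until it pops $\#$, which it replaces by an end marker. No other transition pushes $\#$.

From then on, the queue is a tape with cells $0,\dots,W-1$, which the machine sweeps once every $W$ rounds. By repeated sweeps it can simulate a Turing machine on this tape with polynomial overhead. It runs the following program.

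1. Guess an assignment to the at most $3n$ variables, storing $3g$ bits per cell. This is the only nondeterministic step. Count the cells to find $W$.
2. For each $j=1,\dots,W-1$, mark cell $j$ and take $2^{2b+4}n^2$ samples. A sample compares $b_1$ at cell $0$ with $b_2$ at cell $j$ in one sweep. Sampling sweeps are at least two apart. Recover $m_j$ from (12) by rounding, and check the $g$ clauses that it encodes.
3. Enter the accepting state if all checks succeeded. Otherwise enter a state that has no outgoing transitions.

The counters take $O(g\log n)$ bits, so they fit on a work track with a constant alphabet. The states and symbols number $2^{O(g)}$. We clock every phase. The samples are then taken at fixed offsets from the start, and the next start is due exactly $P=\mathrm{poly}(n)$ rounds later.

For a given starting round, the samples are independent, because they involve disjoint sets of the $\xi_t$. By Hoeffding's inequality, all the $m_j$ are recovered except with probability $2We^{-2n^2}\le e^{-n^2}$. Take a union bound over the $T$ starting rounds.

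For (b), always guess a satisfying assignment. For (a), consider a clean start in round $t$. By F2 and F3, the first $\#$ popped after round $t$ is the one pushed in round $t$. So the whole queue is erased, and the program runs correctly. Round $t+P$ is not a fault, so the program has accepted. ∎

### C.2 The Bandit Instance

A *test* is a set of pairs $(v,j)$, with $v\in\mathcal V$ and $1\le j\le W+1$, each carrying a nonnegative weight. The *conflict tests* have unit weights. They are:

- $\{(v',1),(v,2)\}$, whenever $v$ followed by $v'$ is a fault of type F1;
- $\{(v',1),(v,W+1)\}$, whenever $v$ followed $W$ rounds later by $v'$ is a fault of type F2;
- the single test $\mathcal S\times\{1,\dots,W\}$.

Let $\deg v$ count the occurrences of $v$ in these tests. Put $M=\max_v\deg v$ and $\gamma=P^{-5}$. For each $v$, add the test $\{(v,1)\}$ with weight $M-\deg v+\gamma1\{v\in\mathcal S\}$. Every transition now has total weight $M$, except that starts have total weight $M+\gamma$. The number of tests is $q\le4|\mathcal V|^2$, which does not depend on $n$.

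The context has coordinates $u^1,\dots,u^q$, and coordinates $x^{v,j}$ for $v\in\mathcal V\cup\{0\}$ and $0\le j\le W+1$. In each round, $u^m$ and $x^{v,0}$ are fresh standard Gaussians. The other coordinates form noisy delay lines:

$$x_{t+1}^{v,j+1}=\rho\,x_t^{v,j}+\mathcal N(0,1-\rho^2).$$

Thus $\Pi=I$, $\|D\|=\rho$ and $Q\succ0$. The observation $y_t=(y_t^0,y_t^1,\dots,y_t^q)$ measures $(x_t^{0,0},u_t^1,\dots,u_t^q)$ with $\Sigma=I$. We set $\sigma=1$ and $\xi_t=y_t^0/2$.

For test $m$, let $f_m(x)$ be the weighted sum of $\rho^{-j}x^{v,j}$ over its pairs. An arm is a triple $a=(m,\pm,v)$, and its mean reward is

$$u^m+x^{v,0}+\delta h_a(x),\qquad h_a(x)=\pm f_m(x)+\frac1q\Big(b_1(v)\,x^{0,0}+b_2(v)\sum_{j<W}\varphi_j\rho^{-j}x^{0,j}\Big).$$

There are $2q|\mathcal V|\le K_0^g$ arms, for an absolute constant $K_0$. Given $K\ge K_0$, take $g=\lfloor\ln K/\ln K_0\rfloor$, and duplicate arms until there are exactly $K$. Repeat clauses so that $g$ divides $n$. Then $W\ln K=O(n)$ with an absolute constant, for large $n$. Finally, set

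$$\delta=2^{-\lceil5W/\tau\rceil},\qquad T=2^{\,6W/(\alpha\tau)+O(1)}.$$

Since $\rho^{-\tau}\le4$, the linear forms $h_a$ and $f_m$ have norm at most $F=2^{2W/\tau}\mathrm{poly}(n)$. So **A2** holds with $B=2$ for large $n$. Also $k=q+1\le K$, and $d$ and $L$ are $\mathrm{poly}(n)$.

We write $\mathrm{negl}$ for any quantity bounded in absolute value by $2^{-W/\tau}\mathrm{poly}(n)$, uniformly over policies. In particular, $\delta F^2\,\mathrm{poly}(n)=\mathrm{negl}$.

### C.3 Reward Decomposition

Fix a policy, and write $a_t=(m_t,\pm_t,v_t)$. Define

$$z_t=\tfrac25\big(u_t^{m_t}-y_t^{m_t}/2+x_t^{v_t,0}+\omega_t\big),$$

and put $z_t=0$ for $t\le0$. For $t\ge1$, the variable $z_t$ is $\mathcal N(0,2/5)$. It is independent of $a_t$, $y_t$ and all earlier rounds. Let $\nu=\mathbb E|z_1|$, which lies in $(1/2,1)$.

Let $Z_{t,m}$ be the weighted sum of $z_{t-j}1\{v_{t-j}=v\}$ over the pairs $(v,j)$ of test $m$. The *deficit* of this test in round $t$ is the sum of the absolute values of these terms, minus $|Z_{t,m}|$. Let $\mathrm{Loss}\ge0$ be the sum of all deficits, plus $\sum_{t,i}(|\lambda_{t,i}|-b_i(v_t)\lambda_{t,i})$.

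**Proposition 6.** *There is a number $\Theta$, independent of the policy, such that*

$$\mathbb E\sum_{t\le T}r_t\le\Theta+\frac\delta q\Big(\gamma\nu\,\mathbb E[\#\text{starts}]-\mathbb E\,\mathrm{Loss}\Big)+\delta T\cdot\mathrm{negl}.$$

*For any rule that chooses $v_t$, there is a way to choose $(m_t,\pm_t)$ that gives equality up to $\delta T\cdot\mathrm{negl}$.*

*Proof.* *Step 1: the posterior mean.* Define the observable quantity

$$\tilde z_t=\tfrac25(r_t-y_t^{m_t}/2)=z_t+\tfrac25\delta h_{a_t}(x_t).$$

Let $\tilde x_t$ have coordinates $\tilde u^m=y_t^m/2$ and $\tilde x^{0,j}=\rho^j\xi_{t-j}$. For $v\in\mathcal V$, let $\tilde x^{v,0}=0$, and let $\tilde x^{v,j}=\rho^j\tilde z_{t-j}1\{v_{t-j}=v\}$ for $j\ge1$. Terms from before round 1 are zero.

Consider a hybrid system in which the term $\delta h_a$ is removed from the rewards of rounds $t-W-1,\dots,t-1$. The context $x_t$ is independent of everything before those rounds. Within them, only fresh coordinates are measured. So in the hybrid system $\tilde x_t$ is exactly the posterior mean of $x_t$, and $X=h_{a_t}(x_t-\tilde x_t)$ has mean zero.

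Let $\mathbb P$ and $\mathbb P'$ be the true and hybrid joint laws of the contexts, observations and arms, up to the choice of $a_t$. By the chain rule, their KL divergence is at most $(W+1)\delta^2F^2d/2$. Under both laws, $\mathbb EX^2\le F^2\mathrm{poly}(n)$. Cauchy–Schwarz and the bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\mathrm{KL}$ give

$$|\mathbb EX-\mathbb E'X|\le\sqrt{2(\mathbb EX^2+\mathbb E'X^2)\,\mathrm{KL}}=\mathrm{negl}.$$

Replacing $\tilde z$ by $z$ in $h_{a_t}(\tilde x_t)$ also changes its mean by $\mathrm{negl}$. Therefore

$$\mathbb E r_t=\mathbb E\big[y_t^{m_t}/2\pm_t\delta Z_{t,m_t}\big]+\frac\delta q\,\mathbb E\sum_{i=1}^2b_i(v_t)\lambda_{t,i}+\delta\cdot\mathrm{negl}. \tag{13}$$

*Step 2: the observation selects a random test.* Let $m^*=\arg\max_{m\ge1}y_t^m$, and let $\Delta=\delta\max_m|Z_{t,m}|$. The vector $(y_t^m)_{m\ge1}$ is independent of the $Z_{t,m}$, and $m^*$ is uniform.

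The bracket in (13) exceeds $y_t^{m^*}/2+\delta|Z_{t,m^*}|$ by at most $\Delta$. It can do so only if two of the values $y_t^m/2$ lie within $\Delta$ of each other. This has conditional probability at most $q^2\Delta$. Hence the expectation of the bracket is at most

$$\mathbb E\max_{m\ge1}y_t^m/2+\frac\delta q\sum_m\mathbb E|Z_{t,m}|+\delta\cdot\mathrm{negl}.$$

Choosing $m_t=m^*$, with the sign of $f_{m^*}(\tilde x_t)$, attains this bound up to $\delta\cdot\mathrm{negl}$.

*Step 3: summing over rounds.* By the choice of the weights, $\sum_{t,m}|Z_{t,m}|$ plus the sum of all deficits equals

$$\sum_t\big(M+\gamma1\{v_t\in\mathcal S\}\big)|z_t|,$$

apart from terms of the last $W+1$ rounds, whose mean is $\mathrm{poly}(n)$. Since $z_t$ is independent of $v_t$, the displayed sum has mean $TM\nu+\gamma\nu\,\mathbb E[\#\text{starts}]$. The quantities $\mathbb E|\lambda_{t,i}|$ do not depend on the policy. Summing (13) completes the proof. ∎

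### C.4 Faults Do Not Pay

**Proposition 7.** *Every policy satisfies*

$$\gamma\nu\,\mathbb E[\#\text{starts}]-\mathbb E\,\mathrm{Loss}\le\gamma\nu\,\mathbb E[\#\text{clean starts}]+O(\gamma T/P^2).$$

*Proof.* Put $\eta=2\gamma(P+1)$, which is below $0.4$ for large $n$. Call round $t$ *typical* if $|\lambda_{t,1}|$, $|\lambda_{t,2}|$ and all $|z_i|$ with $\max(1,t-W)\le i<t$ are at least $\eta$. Each of these Gaussians has variance at least $1/4$. So a round is atypical with probability at most $2\eta(W+2)$.

A fault of type F4 in a typical round adds at least $2\eta$ to the loss.

Now suppose that a typical round $t<T$ is a fault of type F1, F2 or F3, caused by an earlier round $i$. This event and the round $i$ are determined before $z_t$ is drawn. In round $t+1$, some conflict test contains both $z_i$ and $z_t$. Its deficit is at least $|z_i|+|z_t|-|z_i+z_t|$. The conditional mean of this quantity is $\mathbb E_{z_t}\min(|z_i|,|z_t|)$. That is at least $\eta/2$, because $\Pr(|z_t|\ge0.4)\ge1/2$.

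It follows that

$$\mathbb E\,\mathrm{Loss}\ge\tfrac\eta2\big(\mathbb E[\#\text{faults}]-1-2\eta(W+2)T\big).$$

Each fault spoils at most $P+1$ starts, so

$$\#\text{starts}\le\#\text{clean starts}+(P+1)\,\#\text{faults}+W+P.$$

Combine the two inequalities. The coefficient of $\mathbb E[\#\text{faults}]$ is $\gamma\nu(P+1)-\eta/2\le0$. The remaining error is $\eta^2(W+2)T+O(1)=O(\gamma T/P^2)$. ∎

### C.5 Deciding Satisfiability

Suppose that an algorithm meets both bounds of Theorem 2. It must output $T$ arms, so necessarily $c\alpha\tau\ln K\ge1$. We run it on a simulation of our system, and answer "satisfiable" if its transitions contain a clean start.

If the formula is unsatisfiable, this happens with probability at most $Te^{-n^2}$, by Lemma C.1(a).

If the formula is satisfiable, consider the rule of Lemma C.1(b). Outside the exceptional event, it has at least $T/P$ starts and no faults. Each conflict test then has at most one nonzero term, so the loss is zero. By Cauchy–Schwarz, the exceptional event changes the expected loss and the expected number of starts by $o(1)$.

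Compare the algorithm with this rule, using Propositions 6 and 7. We get

$$\frac{\mathcal E(T)}{\delta T}\ge\frac{\gamma\nu}q\Big(\frac1P-\frac{\mathbb E[\#\text{clean starts}]}T-O(P^{-2})\Big)-\mathrm{negl}.$$

The left side is at most $\mathrm{poly}(n)\,T^{-\alpha}/\delta=\mathrm{negl}$. Since $P$ and $1/\gamma$ are polynomial in $n$, it follows that $\mathbb E[\#\text{clean starts}]\ge T/(2P)$ for large $n$. So a clean start occurs with probability at least $1/(2P)$. Hence $10P$ independent simulations decide the formula with bounded error.

One run of the algorithm takes time

$$\mathrm{poly}(n)\,T^{c\alpha\tau\ln K}=\mathrm{poly}(n)\,2^{6cW\ln K}=\mathrm{poly}(n)\,2^{O(cn)},$$

where the constant in the exponent is absolute. The algorithm reads at most this many bits of each observation. We can sample the observations to that precision, with exponentially small error in total variation, at a cost that is $\mathrm{poly}(n)$ times a fixed power of this time.

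The whole reduction therefore takes time $\mathrm{poly}(n)\,2^{O(cn)}$. For $c$ small enough, depending only on $\varepsilon_0$, this contradicts rETH. ∎
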